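# Distributed AUC Maximization Takes Θ(log log(1/ε)) Ordinary Training Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

AUC is not an average over examples, so distributed methods for maximizing it use special-purpose algorithms for pairwise surrogates. Their guarantees concern the surrogate. We show that AUC itself can be maximized by very few ordinary training runs. Consider any data distribution and any model class closed under monotone rescaling of the score. Then $O(\log\log(1/\epsilon))$ runs, each minimizing a per-example loss to accuracy $\delta$, produce an ensemble whose AUC is within $\epsilon+2\delta$ of the best in the class. The losses are convex and Lipschitz in the score, and they decompose over machines. The round complexity and linear speedup of a distributed trainer therefore carry over to the true AUC, up to a doubly logarithmic factor. We also prove that $\Omega(\log\log(1/\epsilon))$ runs are necessary, even for randomized reductions that use arbitrary losses of the score and label and receive exact minimizers.

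## 1 Introduction

Distributed deep learning is built for objectives that average a loss over examples. The area under the ROC curve (AUC) averages over positive–negative pairs, and the two members of a pair may be stored on different machines. Guo et al. (2020) identified this as the obstacle to using standard distributed training for AUC. Their algorithm CoDA replaces AUC by the pairwise square loss and solves its min-max reformulation under the Polyak–Łojasiewicz (PL) condition.

Even exact minimization of this surrogate can miss the best AUC in the model class. Take two binary scorers whose (true positive, false positive) rates are $(1/4,0)$ and $(2/3,1/3)$. After optimal rescaling, their pairwise square losses are $3/4$ and $4/5$, so the surrogate selects the first. Their AUCs are $5/8$ and $2/3$.

This leaves a basic question: **how much more does it cost to maximize the true AUC than to minimize a decomposable loss?** We measure the cost in training runs and determine it up to a constant factor. Our contributions are as follows.

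- We give an algorithm that matches the best AUC in the class using $O(\log\log(1/\epsilon))$ ordinary runs. It needs no assumption on the data or on how they are split. Training error enters the AUC bound linearly.
- Each run needs only a constant number of extra communication rounds, with messages whose length does not depend on the model size.
- We prove a matching lower bound. If the runs are grouped into a constant number of parallel batches, polynomially many are needed.

**Table 1.** Guarantees and numbers of training runs.

| Method | Guarantee | Runs |
|---|---|---|
| CoDA and its successors | Pairwise surrogate | 1, special-purpose |
| One proper loss (Agarwal, 2013) | AUC, if the loss is near its Bayes value | 1 |
| Grid of costs (Gibbs & Tibshirani, 2025) | Best AUC in the class (see Section 2) | $O(1/\epsilon)$ |
| **Theorem 1** | Best AUC in the class | $O(\log\log(1/\epsilon))$ |
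| **Theorem 2** | Lower bound | $\Omega(\log\log(1/\epsilon))$ |

## 2 Related Work

**Distributed AUC Maximization.** CoDA uses the reformulation of Ying et al. (2016). Yuan et al. (2021) made its number of rounds logarithmic in the accuracy. Guo et al. (2023) treated general smooth pairwise losses, and Vangapally et al. (2026) treated cyclic client participation. These works bound the suboptimality or gradient norm of a surrogate.

**Reductions for Ranking.** Balcan et al. (2008) reduce ranking to the classification of pairs, which does not decompose over machines. Kotłowski et al. (2011) and Agarwal (2013) bound AUC regret by the square root of the regret for a per-example loss. Both regrets are measured against the Bayes predictor, so the bound need not vanish for a misspecified class. Clémençon & Vayatis (2010) build a scorer by overlaying many classifiers, and our final voting step follows that idea.

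**Omniprediction.** An omnipredictor competes with a class under many losses at once (Gopalan et al., 2022; Noarov & Roth, 2026). The closest result to ours is that of Gibbs & Tibshirani (2025). They ensemble $O(1/\epsilon)$ cost-sensitive minimizers and compete with the class at every cost. Combined with Lemmas 1 and 3 below, this gives the best AUC in the class. We know of no earlier reduction with this guarantee that uses subpolynomially many runs. Casacuberta et al. (2026) prove lower bounds for a multiaccuracy oracle in a black-box model similar to ours.

**Cost Curves and Links.** We use cost curves (Drummond & Holte, 2000), ROC convex hulls (Provost & Fawcett, 2001), the integral representation of proper losses (Schervish, 1989) and matching losses (Auer et al., 1995). Hand (2009) observed that AUC is an average cost under weights that depend on the scorer; see also Flach et al. (2011). Lemma 1 puts these facts in the form we need. Alternating between a model and a link is the idea of Isotron (Kalai & Sastry, 2009), and our halving step is an analogue of Minkowski's mixed-area inequality. The main new ingredients are the spreading step and the lower bound.

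## 3 Preliminaries and Notations

Machine $k\in\{1,\dots,K\}$ has a distribution $\mathbb P_k$ on $\mathcal X\times\{\pm1\}$. Let $\mathbb P=\frac1K\sum_k\mathbb P_k$ have known class probabilities $p_1,p_{-1}>0$ and class-conditional laws $P_+,P_-$. A *scorer* is a measurable map $h:\mathcal X\to[-1,1]$. For independent $x\sim P_+$ and $x'\sim P_-$, define
$$\mathrm{AUC}(h)=\Pr(h(x)>h(x'))+\tfrac12\Pr(h(x)=h(x')),\qquad \mathrm{err}(h)=1-\mathrm{AUC}(h).$$
With $\mu=(P_++P_-)/2$, the *rank transform* of $h$ is $r_h(x)=\mu(h<h(x))-\mu(h>h(x))$.

A *link* is a nondecreasing function $a:[-1,1]\to[0,1]$. It defines the loss
$$\ell_a(u,-1)=\int_{-1}^u a(z)\,dz,\qquad \ell_a(u,1)=\int_u^1(1-a(z))\,dz .$$
This loss is convex and 1-Lipschitz in $u$. Its derivative $a(u)-\mathbb I[y=1]$ is that of cross-entropy with $a$ in place of the sigmoid. The class-balanced objective decomposes over machines:
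$$L_a(g)=\mathbb E_+\ell_a(g(x),1)+\mathbb E_-\ell_a(g(x),-1)=\frac1K\sum_{k=1}^K\mathbb E_{\mathbb P_k}\frac{\ell_a(g(x),y)}{p_y}. \tag{1}$$
We write $\mathrm{Train}(a)$ for one run of any distributed method on (1).

**Notations.** A *threshold set* of $h$ is the preimage of an open or closed upper half-line. The *cost curve* of $h$ is
$$R_h(c)=\inf_\Omega \mathrm{cost}_c(\Omega),\qquad \mathrm{cost}_c(\Omega)=(1-c)(1-P_+(\Omega))+cP_-(\Omega),$$
where $c\in[0,1]$ and $\Omega$ ranges over the threshold sets of $h$. It belongs to the set $\mathcal C$ of concave 1-Lipschitz functions on $[0,1]$ that vanish at both endpoints. The largest member of $\mathcal C$ is $U_0(c)=\min(c,1-c)$.

For Lipschitz $f,f_1,f_2$ vanishing at $0$ and $1$, write
$$\langle f_1,f_2\rangle=\int_0^1f_1'f_2',\qquad \|f\|^2=\langle f,f\rangle,\qquad \mathcal E(f)=\tfrac12\|f\|^2,\qquad a[f]=\int_{-1}^1f(a(z))\,dz .$$
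For $Q\in\mathcal C$, let $\psi_Q(z)=\max_{c\in[0,1]}(cz+Q(c))$, and let the link $a_Q(z)$ be the largest maximizer. Integrals in $z$ are over $[-1,1]$ unless stated otherwise.

Our main guarantee is relative to a comparator $h$, which the algorithm does not know.

**Assumption 1.** Every call $\mathrm{Train}(a)$ returns a scorer $g$ with $L_a(g)\le\inf_\varphi L_a(\varphi\circ h)+\delta$, where $\varphi$ ranges over nondecreasing maps of $[-1,1]$ into itself.

**Remark.** Suppose a class $\mathcal H$ is closed under such maps, as is a network followed by a free monotone output layer. Then $\delta$-approximate minimization over $\mathcal H$ gives Assumption 1 for every $h\in\mathcal H$. For deep networks, the assumption takes the place of the PL condition: it says that training succeeds.

## 4 Main Result and Theoretical Analysis

The algorithm keeps the lower envelope of the cost curves of the models trained so far, and computes its next loss from that envelope. It has three subroutines.

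**Audit$(g)$.** The server obtains finitely supported estimates $\hat P_\pm$ of the two class-conditional laws of $g(x)$, accurate to within $\tau$ on every half-line. It returns the resulting cost curve $\hat R_g\in\mathcal C$. This curve is piecewise linear, and $|\hat R_g-R_g|\le\tau$.

**Spread$(A,B)$**, for $B\le A$ in $\mathcal C$. Set
$$\theta(z)=2(A-B)(a_A(z)),\qquad I(z)=\{c\in[0,1]:cz+A(c)\ge\psi_A(z)-\theta(z)\}.$$
Draw $Z$ uniformly from $[-1,1]$, then draw $u$ uniformly from the interval $I(Z)$. Return a link $\tilde a$ such that $\tilde a(Z)$ has the law of $u$.

**Vote$(g_1,\dots,g_j)$**, for audited scorers. Let $X=\min_i\hat R_{g_i}$. The estimated cost of a threshold set $\Omega$ is the line
$$c\mapsto 1-\hat P_+(\Omega)-cz_\Omega,\qquad z_\Omega=1-\hat P_+(\Omega)-\hat P_-(\Omega).$$
Choose one set for each linear piece of $X$ with slope in $(-1,1)$, and add $\Omega_0=\mathcal X$ and $\Omega_m=\emptyset$. Order the sets so that $-1=z_0<\dots<z_m=1$. Return the scorer
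$$-1+\sum_{i=0}^{m-1}\frac{z_{i+1}-z_i}{2}\big(\mathbb I_{\Omega_i}+\mathbb I_{\Omega_{i+1}}\big).$$

> **Algorithm 1**
>
> For $s=1,\dots,S$:
> 1. Set $A=U_{s-1}$ and $g_s=\mathrm{Train}(a_A)$.
> 2. Set $B=\min(A,\mathrm{Audit}(g_s))$.
> 3. Set $g_s'=\mathrm{Train}(\mathrm{Spread}(A,B))$.
> 4. Set $U_s=\min(B,\mathrm{Audit}(g_s'))$.
>
> Set $f=\mathrm{Vote}(g_1,g_1',\dots,g_S,g_S')$. Audit $f$ and return $\hat h=\mathrm{Vote}(f)$.

**Theorem 1.** *Let $h$ be any scorer and let $\epsilon\in(0,1/2)$.*

*(a) Under Assumption 1, if $S\ge26+5\log_2\ln(e/\epsilon)$, then*
$$\mathrm{AUC}(\hat h)\ge \mathrm{AUC}(h)-\epsilon-2\delta-12\tau .$$

*(b) Suppose only that each call in line 1 satisfies $L_a(g_s)\le L_a(r_h)+\delta$. Then for every $S\ge1$,*
$$\mathrm{AUC}(\hat h)\ge \mathrm{AUC}(h)-2^{-S-1}-\delta-10\tau .$$

The next statement covers both settings of Guo et al. (2020). In the batch setting, the $\mathbb P_k$ are arbitrary empirical distributions. In the online setting, every machine samples from $\mathbb P$.

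**Corollary 1.** *Let $\mathcal H$ be closed under nondecreasing maps. Suppose a distributed trainer minimizes (1) over $\mathcal H$ to accuracy $\epsilon/5$, for every link, in $\mathsf R$ rounds and $\mathsf T$ iterations per machine. Then AUC at least $\sup_{h\in\mathcal H}\mathrm{AUC}(h)-\epsilon$ is attained in*
$$O(\mathsf R\log\log(1/\epsilon))\ \text{rounds}\quad\text{and}\quad O(\mathsf T\log\log(1/\epsilon))\ \text{training iterations per machine}.$$
*Each run adds $O(1/\epsilon)$ communicated numbers per machine. In the online setting, all audits are accurate with probability $1-\beta$ if each uses $O\big(1+\frac{\log(S/\beta)}{Kp_1p_{-1}\epsilon^2}\big)$ fresh examples per machine.*

For the lower bound, a *black-box reduction* submits lower semicontinuous losses $\ell:[-1,1]\times\{\pm1\}\to[0,\infty)$ in batches. For each loss it receives an exact minimizer of $\mathbb E\,\ell(g(x),y)$ over $\mathcal H$. After each batch it learns the exact joint law of the label and all scores returned so far. It may be randomized, and it outputs any function of the returned scores. Algorithm 1 is such a reduction.

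**Theorem 2.** *For every black-box reduction making at most $n$ runs in $T$ batches, there are a class $\mathcal H$ closed under nondecreasing maps, a finitely supported distribution and a rule for breaking ties among minimizers such that, with probability at least $0.9$,*
$$\mathrm{AUC}(\hat h)<\max_{h\in\mathcal H}\mathrm{AUC}(h)-(320n)^{-3^{T+1}/2}.$$
*Hence accuracy $\epsilon$ requires $n\ge(1-o(1))\log_3\ln(1/\epsilon)$ runs. With $T$ batches it requires $n\ge\epsilon^{-2/3^{T+1}}/320$ runs.*

We make three remarks on these results.

- The bounds match. They do not depend on the number of machines, the heterogeneity, the class ratio or the model size. These quantities affect only the cost of a single run or audit.
- The constants in Theorem 1(a) are not optimized, and part (b) is sharper at moderate accuracy. Part (b) also applies to convex families of real-valued models, such as a norm-bounded last layer. Extend $a$ by $0$ on the left and $1$ on the right. Each run is then a convex problem, and clipping its output to $[-1,1]$ does not increase the loss. In this case $\delta$ is at most the optimization error plus $\inf_g 2\mathbb E_\mu|g-r_h|$.
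- The output is an ensemble of $2S$ models and need not lie in $\mathcal H$. Theorem 2 does not cover reductions that reweight individual examples using earlier scores, as boosting does.

### 4.1 Analysis

The first lemma shows that per-example losses are linear in the cost curve, while ranking error is governed by the quadratic $\mathcal E$.

**Lemma 1.** *Let $Q\in\mathcal C$, let $a$ be a link, and let $f$ be Lipschitz with $f(0)=f(1)=0$.*

1. *$a_Q[f]=\langle Q,f\rangle$ and $\int\psi_Q=\int(1-z)a_Q=\frac12+\mathcal E(Q)$.*
2. *For all scorers $g$ and $h$, $L_a(g)\ge a[R_g]$ and $\inf_\varphi L_a(\varphi\circ h)=a[R_h]$.*
3. *$L_{a_Q}(r_h)\le\mathrm{err}(h)+\mathcal E(Q)$ and $\mathcal E(R_h)\le\mathrm{err}(h)$.*

By part 1, $\langle Q,f\rangle\ge0$ whenever $f\ge0$. Thus, for $V\le U$ in $\mathcal C$,
$$2\mathcal E(V)\le\langle U,V\rangle,\qquad \|U-V\|^2\le\langle U,U-V\rangle\le2(\mathcal E(U)-\mathcal E(V)). \tag{2}$$

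These facts imply that line 1 halves the gap to the comparator. The doubly logarithmic bound comes from the next lemma. It says that the spread link stays close to $a_A$, and that the two links together detect any remaining improvement.

**Lemma 2 (Spreading).** *Let $X\le C\le B\le A$ belong to $\mathcal C$, with $\mathcal E(A)-\mathcal E(X)\le\Delta$ and $0<\Delta\le\frac12$. Let $\tilde a=\mathrm{Spread}(A,B)$. Then:*

1. *$|\tilde a[f]-\langle A,f\rangle|\le\sqrt{8\Delta}\,\|f\|$ for every Lipschitz $f$ vanishing at $0$ and $1$.*
2. *$\mathcal E(C)-\mathcal E(X)\le2\langle A,B-X\rangle+\sqrt{104\,\Delta\ln(e/\Delta)\;\tilde a[C-X]}$.*

The last lemma turns the envelope into one deterministic scorer.

**Lemma 3 (Voting).** *The output of Algorithm 1 satisfies $\mathrm{err}(\hat h)\le\mathcal E(U_S)+8\tau$.*

For Theorem 2, we hide the advantage of the best scorer on a random Cantor-like set of costs. Each batch uncovers only one more level of that set. All proofs are in the appendix.

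## 5 Conclusion

For black-box reductions to losses of the score and label, matching the best AUC in a model class takes $\Theta(\log\log(1/\epsilon))$ training runs. Guarantees for ordinary distributed training therefore transfer to the true AUC with very little overhead. It remains open whether reweighting individual examples can reduce the number of runs further.

## A Proof of Theorem 1

Put $\gamma=\delta+2\tau$. Suppose a run with link $a$ returns $g$, and let $V$ be the envelope at any time after $g$ is audited. By Lemma 1(2),
$$a[V]\le a[\hat R_g]\le L_a(g)+2\tau. \tag{3}$$

**Part (b).** By (2), (3) and Lemma 1(3),
$$2\mathcal E(U_s)\le\langle U_{s-1},U_s\rangle\le\mathrm{err}(h)+\mathcal E(U_{s-1})+\gamma .$$
Since $\mathcal E(U_0)=\frac12$, induction gives $\mathcal E(U_S)\le\mathrm{err}(h)+\gamma+2^{-S-1}$. Lemma 3 finishes the proof.

**Part (a).** Let $R=R_h$ and $\Delta_s=\mathcal E(U_s)-\mathcal E(R)$. This sequence is nonincreasing and at most $\frac12$. By Lemmas 1(3) and 3, it suffices to show that $\Delta_S\le\max(\epsilon,2\gamma)$. Suppose otherwise.

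*Step 1: halving.* Under Assumption 1, inequality (3) gives
$$a[V]\le a[R]+\gamma. \tag{4}$$
Hence $2\mathcal E(U_s)\le\langle U_{s-1},R\rangle+\gamma$, which is equivalent to
$$2\Delta_s\le\Delta_{s-1}-\tfrac12\|U_{s-1}-R\|^2+\gamma. \tag{5}$$
Let $X=U_{S-1}$ and $\Delta_*=\Delta_{S-1}>\max(\epsilon,2\gamma)$. Inequality (5) with $s=S$ gives $\|R-X\|^2\le2\Delta_*$. Convexity of $\mathcal E$ gives $\langle X,R-X\rangle\le-\Delta_*\le-\gamma$.

*Step 2: comparison with $X$.* Fix a stage $s\le S-1$, with envelopes $A$, $B$ and $C=U_s$. Put $\Delta=\Delta_{s-1}$. The hypotheses of Lemma 2 hold, and $\|A-X\|^2\le2\Delta$ by (2). Therefore
$$\langle A,R-X\rangle+\gamma\le\langle A-X,R-X\rangle\le2\sqrt{\Delta\Delta_*}.$$
Apply (4) to the two runs of this stage, using Lemma 2(1) for the second:
$$\langle A,B-X\rangle\le2\sqrt{\Delta\Delta_*},$$
$$\tilde a[C-X]\le\tilde a[R-X]+\gamma\le2\sqrt{\Delta\Delta_*}+\sqrt{8\Delta}\sqrt{2\Delta_*}=6\sqrt{\Delta\Delta_*}.$$
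Let $\Lambda=\ln(e/\epsilon)$ and $\rho_s=\Delta_s/\Delta_*\ge1$. Since $\Delta>\epsilon$ and $\sqrt{624}<25$, Lemma 2(2) yields
$$\rho_s\le1+4\rho_{s-1}^{1/2}+25\sqrt\Lambda\,\rho_{s-1}^{3/4}\le30\sqrt\Lambda\,\rho_{s-1}^{3/4}.$$

*Step 3: contradiction.* We have $\ln\rho_0\le\Lambda$, so $\ln\rho_s\le4\ln(30\sqrt\Lambda)+(3/4)^s\Lambda$. At $s_1=\lceil\log_{4/3}\Lambda\rceil$ this gives $\rho_{s_1}\le e\,30^4\Lambda^2$. The choice of $S$ ensures
$$S-1-s_1\ge24+2\log_2\Lambda\ge\log_2(2\rho_{s_1}).$$
By (5), $\Delta_s-\gamma\le\frac12(\Delta_{s-1}-\gamma)$. Iterating from $s_1$ to $S-1$ gives
$$\Delta_*-\gamma\le2^{-(S-1-s_1)}\rho_{s_1}\Delta_*\le\Delta_*/2 .$$
This contradicts $\Delta_*>2\gamma$. ∎

## B Proof of Corollary 1

Take $\tau=\epsilon/50$ and $m=\lceil3/\tau\rceil$. For an audit, each machine sends its class frequencies and $m$ evenly spaced quantiles of its scores in each class. The server mixes these distributions and compresses each mixture to $m$ equally weighted quantiles. Each of the two compressions changes the mass of a half-line by at most $\tau/3$.

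In the online setting, the stated sample size makes the sampling error at most $\tau/3$ in all $2S+1$ audits with probability $1-\beta$. This follows from a Chernoff bound on the class counts and the Dvoretzky–Kiefer–Wolfowitz inequality $\Pr(\|\hat F_N-F\|_\infty>t)\le2e^{-2Nt^2}$.

Every $z_\Omega$ is a multiple of $1/m$, so a vote uses at most $2m+1$ threshold sets. Machines that keep the trained models can therefore evaluate it from $O(m)$ numbers.

Before broadcasting a link, the server rounds its values down to multiples of $\tau$, leaving $O(m)$ steps. By identity (8) below, this changes every $L_a(g)$ by at most $2\tau$. Assumption 1 thus holds for every $h\in\mathcal H$ with $\delta=\epsilon/5+4\tau$. Theorem 1(a), applied with $\epsilon/5$, bounds the AUC gap by $3\epsilon/5+20\tau=\epsilon$. ∎

## C Proof of Theorem 2

For a random variable $Z\in[0,1]$ with mean $\frac12$, define $R[Z](c)=\frac12-\mathbb E|Z-c|$. Its derivative is $2\Pr(Z>c)-1$ almost everywhere. So $Z\mapsto R[Z]$ is a bijection from such laws onto $\mathcal C$, and finitely supported laws correspond to piecewise linear curves. With $Z'$ an independent copy,
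$$\langle R[Z],f\rangle=2\mathbb Ef(Z),\qquad \mathcal E(R[Z])=\tfrac12-\mathbb E|Z-Z'|. \tag{6}$$
We use the theorem of Strassen (1965) in the following form. If $R[Z_1]\ge R[Z_2]$, that is, if $Z_1$ precedes $Z_2$ in the convex order, then there is a coupling with $\mathbb E[Z_2\mid Z_1]=Z_1$.

**Step 1: the hidden curve.** Set
$$M=20n,\qquad\kappa=16M,\qquad N_T=\kappa,\qquad N_t=\kappa N_{t+1}^3\quad(t<T).$$
Starting from $d_0=\frac12$ and $m_0=1$, set
$$d_t=\frac{d_{t-1}}{4MN_t},\qquad m_t=\frac{m_{t-1}}{2N_t},\qquad b_t=m_td_t .$$
Draw hidden indices $j_1,\dots,j_T$ independently and uniformly from $\{0,\dots,M-1\}$. Given these indices, take independent increments $\xi_1,\dots,\xi_{T+1}$ as follows. For $t\le T$, $\xi_t$ is uniform on
$$\{\pm d_t(j_tN_t+i):1\le i\le N_t\},$$
and $\xi_{T+1}$ is uniform on $\{\pm d_T/4\}$. Put $\eta_t=\frac12+\sum_{i\le t}\xi_i$, $R_t=R[\eta_t]$ and $R_*=R_{T+1}$.

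Since $|\xi_t|\le d_{t-1}/4$, we have $|\eta_s-\eta_t|\le d_t/3$ for all $s>t$. For $t\le T$, the atoms of $\eta_t$ have mass $m_t$ and are at least $d_t$ apart.

A *block* at level $t$ consists of the $N_t$ atoms of $\eta_t$ that share the value of $\eta_{t-1}$ and the sign of $\xi_t$. Let $F_t$ be the union of the convex hulls of the blocks, each enlarged by $d_t/3$ on both sides. Then $F_t\subset[\frac13,\frac23]$. For fixed $j_1,\dots,j_{t-1}$, the $M$ possible sets $F_t$ are pairwise disjoint.

Let $G_t=R[\mathbb E(\eta_t\mid\text{block})]$. Jensen's inequality gives $G_t\ge R_t\ge R_{t+1}\ge R_*$. We need three more facts.

- Off $F_t$ we have $G_t=R_*$, because $\eta_{T+1}-c$ has constant sign given the block.
- Everywhere $R_t-R_*\le b_t/3$. Only an atom of $\eta_t$ within $d_t/3$ of $c$ contributes to the difference. There is at most one, and it contributes at most $m_td_t/3$.
- We have $\frac23U_0\le R_*\le U_0$, by concavity and $R_*(\frac12)\ge\frac13$.

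Define $V_t=\min((1-3b_t)G_t,R_t)\in\mathcal C$ for $t\le T$, and $V_{T+1}=R_*$. For $t\le T$, the curve $V_t$ depends only on $j_1,\dots,j_t$. The three facts give
$$V_t\le R_*-2b_tU_0\ \text{ off }F_t,\qquad V_t\le R_*+b_tU_0\ \text{ on }F_t,\qquad V_s\ge R_*-b_tU_0\ \text{ for }s>t. \tag{7}$$
For $t<s\le T$, the last inequality uses $V_s\ge(1-3b_s)R_*$ and $3b_s\le b_t$.

**Step 2: the learning problem.** Let $X_t=\min_{i\le t}V_i$ for $t\le T$. Strassen's theorem gives a Markov martingale $Y_1,\dots,Y_T$ with $R[Y_t]=X_t$. It also gives kernels that generate $x_t$ from $Y_t$ with $R[x_t]=V_t$ and $\mathbb E[Y_t\mid x_t]=x_t$. Fix each coupling as a function of its two marginals.

Given the martingale, draw $x_1,\dots,x_T$ and $y$ independently, with $y=1$ having probability $Y_T$. Finally, draw $x_{T+1}$ given $y$ so that it has the law of $\eta_{T+1}$ and $\Pr(y=1\mid x_{T+1})=x_{T+1}$.

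For $t\le T$ we have $\Pr(y=1\mid Y_{\le t},x_{\le t})=Y_t$. Thus the law of $(y,x_1,\dots,x_t)$ depends only on $j_1,\dots,j_t$. Moreover, $\Pr(y=1\mid x_i)=x_i$ for every $i$. Let $\mathcal H$ consist of all scorers on $[0,1]^{T+1}$ that depend on a single coordinate.

**Step 3: the last coordinate is not returned.** For a submitted loss, the function
$$\underline\ell(v)=\min_u\,[v\ell(u,1)+(1-v)\ell(u,-1)]$$
is finite, concave and upper semicontinuous on $[0,1]$, hence continuous. It therefore equals an affine function plus $\int\min(v(1-c),c(1-v))\,\omega(dc)$, where $\omega=-\underline\ell''$ is a nonnegative measure on $(0,1)$. The measure $\nu=U_0\,\omega$ has finite total mass $|\nu|$.

The least loss attainable from coordinate $i$ is
$$\mathbb E\,\underline\ell(x_i)=\text{const}+\tfrac12\int V_i\,d\omega .$$
Let the trainer select the optimal coordinate of smallest index and apply a pointwise minimizer that depends only on $\ell$. If $\nu(F_t)\le|\nu|/3$, then (7) gives
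$$\int(V_t-R_*)\,d\omega\le-b_t|\nu|\le\int(V_s-R_*)\,d\omega\qquad\text{for all }s>t .$$
In that case the selected index is at most $t$.

Now run the reduction against a modified trainer that is restricted, in batch $t$, to the first $t$ coordinates. The losses submitted in batch $t$ depend only on the internal randomness and $j_1,\dots,j_{t-1}$. For each such loss, at most two values of $j_t$ give $\nu(F_t)>|\nu|/3$. By a union bound, the two trainers agree on all runs with probability at least $1-2n/M=0.9$.

Fix hidden indices for which this probability, over the internal randomness, is at least $0.9$. On that event, $\hat h$ is a function of $x_1,\dots,x_T$. Using primes for an independent copy of the whole construction,
$$\mathrm{AUC}(\hat h)-\tfrac12=\mathbb E\big[(Y_T-Y_T')\,\mathrm{sign}(\hat h-\hat h')\big]\le\mathbb E|Y_T-Y_T'| .$$
By (6), $\mathrm{err}(\hat h)\ge\mathcal E(X_T)$. The same calculation gives $\mathrm{err}(x_{T+1})=\mathcal E(R_*)$.

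**Step 4: the gap.** The last increments cannot reverse the order of two distinct atoms of $\eta_T$. Hence (6) gives
$$\mathcal E(R_T)-\mathcal E(R_*)=m_T\,\mathbb E|\xi_{T+1}-\xi_{T+1}'|=b_T/4 .$$
By convexity of $\mathcal E$, (6), and the bounds $R_T\le R_t$ and $G_t\le\frac12$,
$$\mathcal E(R_T)-\mathcal E(X_T)\le2\,\mathbb E(R_T-X_T)(\eta_T)\le2\sum_{t=1}^T\mathbb E\big(\tfrac32b_t-(G_t-R_t)(\eta_T)\big)_+ .$$
A level-$t$ block with atoms $v_i$ contributes
$$2m_t\min\Big\{\sum_i(v_i-c)_+,\ \sum_i(c-v_i)_+\Big\}$$
to $(G_t-R_t)(c)$. If $\eta_t$ has at least two atoms of its block on each side, this contribution at $c=\eta_T$ is at least $\frac{14}3b_t$. The opposite event has probability $4/N_t$. Since $b_t/N_t=\frac12b_{t+1}/N_{t+1}$,
$$\mathcal E(R_T)-\mathcal E(X_T)\le\sum_t\frac{12b_t}{N_t}\le\frac{24b_T}{\kappa}\le\frac{b_T}8 .$$
So the AUC gap is at least $b_T/8$. Finally, $b_{t-1}/b_t=8MN_t^2=\frac12\kappa^{3^{T-t+1}}$, and therefore
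$$b_T/8=2^{T-4}\kappa^{-(3^{T+1}-3)/2}>\kappa^{-3^{T+1}/2}.$$
The two consequences follow by solving for $n$, using $T\le n$ for the first. ∎

## D Proof of Lemma 1

*Part 1.* For almost every $(z,c)$, we have $a_Q(z)>c$ exactly when $z>-Q'(c)$. Fubini's theorem gives
$$a_Q[f]=\int_0^1f'(1+Q')\,dc=\langle Q,f\rangle,\qquad\int(1-z)a_Q\,dz=\int_0^1\frac{(1+Q')^2}2\,dc=\tfrac12+\mathcal E(Q).$$
Also $\psi_Q(-1)=0$, $\psi_Q(1)=1$ and $\psi_Q'=a_Q$ almost everywhere. Integration by parts gives $\int\psi_Q=\int(1-z)a_Q$.

*Part 2.* By the definition of $\ell_a$,
$$L_a(g)=\int\mathrm{cost}_{a(z)}(\{g>z\})\,dz\ \ge\ a[R_g]. \tag{8}$$
Threshold sets of $\varphi\circ h$ are threshold sets of $h$, so $L_a(\varphi\circ h)\ge a[R_h]$.

For the converse, fix $\zeta>0$. Choose finitely many threshold sets of $h$ whose pairs $(P_+(\Omega),P_-(\Omega))$ approximate all such pairs to within $\zeta$ in each coordinate. These sets form a chain. Let $\Omega(c)$ be the largest one that minimizes $\mathrm{cost}_c$.

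For $\Omega\subset\Omega'$, the difference $\mathrm{cost}_c(\Omega')-\mathrm{cost}_c(\Omega)$ is nondecreasing in $c$. Thus $\Omega(c)$ shrinks as $c$ grows. The scorer $g=-1+\int\mathbb I_{\Omega(a(z))}\,dz$ is a nondecreasing function of $h$, and $\{g>z\}=\Omega(a(z))$ for all but finitely many $z$. By (8), $L_a(g)\le a[R_h]+2\zeta$.

*Part 3.* We have $\ell_{a_Q}(u,y)=\psi_Q(u)-u\,\mathbb I[y=1]$. Under $\mu$, breaking ties at random shows that $r_h$ is a conditional expectation of a uniform variable on $[-1,1]$. Jensen's inequality gives $2\mathbb E_\mu\psi_Q(r_h)\le\int\psi_Q$. By the definition of $r_h$,
$$\mathbb E_+r_h=\tfrac12-\mathrm{err}(h). \tag{9}$$
Together with part 1, these give $L_{a_Q}(r_h)\le\mathrm{err}(h)+\mathcal E(Q)$. For $Q=R_h$, parts 1 and 2 bound the left side below by $2\mathcal E(R_h)$. ∎

## E Proof of Lemma 2

Write $a=a_A$. By Lemma 1(1) and (2), $\int\theta=2\langle A,A-B\rangle\le4\Delta$.

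*Part 1.* Let $u_z$ be uniform on $I(z)$, and define
$$\chi(z,c)=\mathbb I[a(z)>c]-\Pr(u_z>c),\qquad m(c)=\int\chi(z,c)\,dz .$$
Then $\langle A,f\rangle-\tilde a[f]=\int_0^1f'm$. By the definition of $I(z)$,
$$\int_0^1(z+A'(c))\,\chi(z,c)\,dc=\mathbb E[\psi_A(z)-zu_z-A(u_z)]\le\theta(z).$$
We have $|\chi|\le1$ and $(z+A'(c))\chi\ge0$ almost everywhere. So for fixed $c$, $|\chi|$ has mass at least $|m(c)|$ on one side of the point $-A'(c)$, with density at most one. This implies
$$\int(z+A'(c))\,\chi(z,c)\,dz\ge m(c)^2/2 .$$
Thus $\int_0^1m^2\le2\int\theta\le8\Delta$, and the Cauchy–Schwarz inequality proves part 1.

*Part 2.* Let $W=\psi_C-\psi_X$ and $D=\psi_A-\psi_X$, viewed as functions on $\mathbb R$. They vanish outside $[-1,1]$ and satisfy $0\le W\le D\le\frac12$. By Lemma 1(1),
$$\int W=\mathcal E(C)-\mathcal E(X),\qquad\int D\le\Delta .$$
Let $w(z)\ge0$ be the average of $C-X$ over $I(z)$, so that $\int w=\tilde a[C-X]$. Let
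$$D^*(z)=\sup_{\lambda>0}\frac1{2\lambda}\int_{z-\lambda}^{z+\lambda}D$$
be the maximal function of $D$. We claim that, for every $z\in[-1,1]$,
$$W(z)\le2(B-X)(a(z))+\sqrt{2w(z)\,\big(8D^*(z)+9\theta(z)\big)}. \tag{10}$$

*Case 1: $D(z)>\theta(z)$.* Evaluating the maximum that defines $\psi_X(z)$ at $a(z)$ gives
$$D(z)\le(A-X)(a(z))=\theta(z)/2+(B-X)(a(z)).$$
Hence $W(z)\le D(z)\le2(B-X)(a(z))$.

*Case 2: $D(z)\le\theta(z)$.* We may assume $W(z)>0$. Consider the interval of positive length
$$J=[l,r]=\{c\in[0,1]:cz+C(c)\ge\psi_C(z)-W(z)/2\}.$$
On $J$ we have $cz+A(c)\ge\psi_X(z)\ge\psi_A(z)-\theta(z)$. Thus $J$ is contained in $I=I(z)=[l',r']$. Also $C-X\ge W(z)/2$ on $J$, so
$$w(z)\ge\frac{W(z)\,|J|}{2|I|}. \tag{11}$$

It remains to bound $|I|/|J|$. Put $\lambda=W(z)/(2|J|)$ and let $0\le t\le\lambda$. If $r<1$, the concave function $cz+C(c)$ drops by $W(z)/2$ between its maximizer and $r$. Its slope to the right of $r$ is therefore at most $-\lambda$. It follows that
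$$\psi_C(z+t)\le\psi_C(z)+tr,$$
and this also holds when $r=1$. On the other hand, evaluating at $r'$ gives $\psi_A(z+t)\ge\psi_A(z)-\theta(z)+tr'$. Since $D\ge\psi_A-\psi_C\ge0$,
$$D(z+t)\ge t(r'-r)-\theta(z).$$
By symmetry, $D(z-t)\ge t(l-l')-\theta(z)$. Add these two bounds and average over $t\in[0,\lambda]$:
$$2D^*(z)\ge\tfrac\lambda2(|I|-|J|)-2\theta(z).$$
Since $W(z)\le\theta(z)$, this rearranges to $W(z)|I|/|J|\le8D^*(z)+9\theta(z)$. Together with (11), it proves (10).

The Hardy–Littlewood inequality on the line states that $|\{D^*>t\}|\le2\|D\|_{L^1}/t$. Hence
$$\int_{-1}^1D^*\le\int_0^{1/2}\min(2,2\Delta/t)\,dt\le2\Delta\ln(e/\Delta),$$
and so $\int(8D^*+9\theta)\le52\Delta\ln(e/\Delta)$. Integrating (10) and applying the Cauchy–Schwarz inequality proves part 2. ∎

## F Proof of Lemma 3

Consider any call of Vote, with envelope $X$ and output $v$. Let $\phi_z$ interpolate the indicators $\mathbb I_{\Omega_i}$ linearly between the nodes $z_i$. Then $0\le\phi_z\le1$ and $v=-1+\int\phi_z\,dz$.

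The line of $\Omega_i$ supports $X$, so $\psi_X(z_i)=1-\hat P_+(\Omega_i)$. The function $\psi_X$ is linear between consecutive nodes. Therefore
$$|1-\mathbb E_+\phi_z-\psi_X(z)|\le\tau,\qquad|\mathbb E_-\phi_z-(\psi_X(z)-z)|\le\tau. \tag{12}$$

*Any number of input scorers.* Take $Q=R_v$ and $a=a_Q$. Since $a$ is nondecreasing and $\int\phi_z\,dz=v+1$,
$$\ell_a(v,-1)\le\int a\,\phi_z\,dz,\qquad\ell_a(v,1)\le\int(1-a)(1-\phi_z)\,dz .$$
Using (12), Lemma 1 and $\int a=1$, we obtain
$$2\mathcal E(Q)\le L_a(v)\le\int(\psi_X-za)\,dz+2\tau=\mathcal E(X)+\mathcal E(Q)+2\tau .$$
Thus
$$\mathcal E(R_v)\le\mathcal E(X)+2\tau. \tag{13}$$

*One input scorer.* Now the sets $\Omega_i$ are nested. On $\Omega_i\setminus\Omega_{i+1}$ we have $v=(z_i+z_{i+1})/2$ and $r_v=1-\mu(\Omega_i)-\mu(\Omega_{i+1})$. Hence $|r_v-v|\le2\tau$. By (12), $\mathbb E_+v\ge\frac12-\mathcal E(X)-2\tau$. Identity (9) then gives
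$$\mathrm{err}(v)\le\mathcal E(X)+4\tau. \tag{14}$$

Finally, $|\hat R_f-R_f|\le\tau$ implies $|\psi_{\hat R_f}-\psi_{R_f}|\le\tau$, so $\mathcal E(\hat R_f)\le\mathcal E(R_f)+2\tau$. Apply (14) to the second vote and (13) to the first:
$$\mathrm{err}(\hat h)\le\mathcal E(\hat R_f)+4\tau\le\mathcal E(R_f)+6\tau\le\mathcal E(U_S)+8\tau .\qquad∎$$
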